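# A short proof of the coverage expansion for empirical likelihood density intervals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give an elementary proof of Chen's (1996) coverage expansion for the empirical likelihood interval for a density at a point, and deduce his full and partial Bartlett corrections. The kernel is bounded, compactly supported and of order $r$; the density is positive and $r$ times continuously differentiable near the point; and the bandwidth satisfies $nh\to\infty$ and $nh^{2r+1}\to0$. The kernel must also be Lipschitz and nonconstant on some interval, or else satisfy a Cramér condition. We write the coverage event as a pair of bounds on a sum and apply Fourier inversion once. No signed root, cumulant formula or general Edgeworth theorem is used. We also show that the published expansion fails for the uniform kernel, and that its remainder needs an extra term when $nh^{r+1}\to\infty$.

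*Some key words:* Bartlett correction; Coverage accuracy; Cramér condition; Density estimation; Empirical likelihood; Fourier inversion.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are independent with common density $f$. Given a kernel $K$ and a bandwidth $h$, the usual estimator of $f(x)$ is the average of
$$K_i=h^{-1}K\{h^{-1}(x-X_i)\}\qquad(i=1,\ldots,n).$$
Chen (1996) obtained a confidence interval for $f(x)$ by applying Owen's (1988) empirical likelihood to these variables. His main result, equation (8) of that paper, is an expansion of its coverage probability. Both the best order of bandwidth and the Bartlett correction follow from it.

Chen's derivation, in the tradition of DiCiccio, Hall & Romano (1991) and Chen & Hall (1993), has five stages. The Lagrange multiplier is expanded in a series, and a signed square root of the log likelihood ratio is extracted. Its cumulants are computed from the formulae of James & Mayne (1962). A multivariate Edgeworth expansion is established by the methods of Hall (1991), and is then transformed using Bhattacharya & Ghosh (1978) or Skovgaard (1981).

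Mykland (1995, 1999) later explained the behaviour of such cumulants through the Bartlett identities of a dual likelihood. An Edgeworth theorem is still needed to turn cumulants into probabilities. He & Lam (2021), whose starting point is closest to ours, expand the endpoints of the interval for a smooth functional. They then invert that expansion and again appeal to Edgeworth theory. Ma & Yu (2020) obtain analogues of Chen's results for regression discontinuity designs.

The proof below replaces these stages by three observations. First, concavity turns the coverage event into a pair of bounds on a sum, each bound being the minimum of an explicit function of one variable. Secondly, the Fourier transform of such a region is negligible outside a cone, and inside the cone a one-dimensional estimate controls the characteristic function. Thirdly, symmetry and scale invariance reduce the calculation of the coefficients to three derivatives of the minimum.

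The ingredients have precedents. The first observation uses the standard formula for the inverse of a Legendre transform (Boucheron, Lugosi & Massart, 2013, Ch. 2). The second uses a familiar integration by parts (Hörmander, 1983, Ch. 7–8). Expanding expectations of smooth functions of sums is classical (Götze & Hipp, 1978), as is the idea that only some components of a sum need have a smooth distribution (Chibisov, 1980; Bai & Rao, 1991). No result from these works is assumed.

In § 2 we rewrite the coverage event, and in § 3 we obtain Wilks' theorem from it. The coverage expansion, which requires undersmoothing and a smoothness condition on $K$, is stated in § 4. Bartlett correction is treated in § 5. In § 6 we show why Chen's printed statement must be amended in two respects. The two appendices contain the remaining proofs.

## 2. EMPIRICAL LIKELIHOOD AS A PAIR OF BOUNDS ON A SUM

We use Chen's standing conditions:

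(i) $K$ is bounded with compact support and, for some integer $r\ge2$, $\int u^jK(u)\,du$ equals $1$ for $j=0$, vanishes for $0<j<r$, and equals $\kappa\ne0$ for $j=r$;

(ii) $f$ is $r$ times continuously differentiable near $x$, and $f(x)>0$;

(iii) $h\to0$ and $nh\to\infty$.

Put $w_i=K_i-f(x)$ and $\mu_j=E(w_1^j)$. The log empirical likelihood ratio at $f(x)$ is
$$l=-2\log\sup\Big\{\prod np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iw_i=0\Big\},$$
with $l=\infty$ if no such weights exist. The interval $I_\alpha$ of nominal level $\alpha$ covers $f(x)$ exactly when $l\le c_\alpha$, where $\mathrm{pr}(\chi_1^2\le c_\alpha)=\alpha$.

We study $\mathrm{pr}(l\le z^2)$. All estimates hold for large $n$, uniformly for $z$ in a fixed compact subset of $(0,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes exact order. The standard normal distribution function and density are $\Phi$ and $\phi$.

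Define
$$\xi_i=\frac{w_i}{(n\mu_2)^{1/2}},\qquad \varepsilon=\frac{h^{-1}\sup|K|+f(x)}{(n\mu_2)^{1/2}},\qquad m_j=nE(\xi_1^j),\qquad \delta=m_1=\frac{n^{1/2}\mu_1}{\mu_2^{1/2}}.$$
Taylor's theorem gives $\mu_1=(-h)^r\kappa f^{(r)}(x)/r!+o(h^r)$, while $h^{j-1}\mu_j\to f(x)\int K^j$ for $j\ge2$. Hence
$$\varepsilon^2\asymp(nh)^{-1},\qquad \delta^2=O(nh^{2r+1}),\qquad n\,\mathrm{var}(\xi_1)\to1,\tag{1}$$
and $\delta^2\asymp nh^{2r+1}$ if $f^{(r)}(x)\neq0$. Since $|\xi_i|\le\varepsilon$ and $m_2=1$,
$$n^{-1}\le\varepsilon^2,\qquad |m_j|\le\varepsilon^{j-2}\quad(j\ge2).\tag{2}$$

Let $S_j=\sum_i\xi_i^j$ and $Y=(S_2,S_3,S_4,S_5)$. Put $y^\circ=(1,0,0,0)$. For $y=(y_2,y_3,y_4,y_5)$, write $y^*=(y_2,-y_3,y_4,-y_5)$ and
$$g(\theta,y)=\frac{z^2}{2\theta}+\frac{y_2\theta}{2}-\frac{y_3\theta^2}{3}+\frac{y_4\theta^3}{4}-\frac{y_5\theta^4}{5},\qquad q(y)=\min_{z/2\le\theta\le2z}g(\theta,y).\tag{3}$$
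The function $g(\cdot,y^\circ)$ has positive second derivative, takes its minimum value $z$ at $\theta=z$, and equals $5z/4$ at both endpoints. We may therefore fix an open ball $\mathcal N$ about $y^\circ$, of radius less than one, with the following properties. For $y\in\mathcal N$, the derivative $\partial^2g/\partial\theta^2$ is at least $c$ on $[z/2,2z]$, both endpoint values exceed $g(z,y)+z/8$, and $q(y)>z/2$. The minimiser is then interior, and $q$ is infinitely differentiable on $\mathcal N$ by the implicit function theorem.

**LEMMA 1.** *Assume* (i)–(iii). *The probability that $Y$ lies outside any fixed neighbourhood of $y^\circ$ is $O(\varepsilon^4)$. When $Y\in\mathcal N$,*
$$l\le z^2\quad\text{if and only if}\quad -Q^*\le S_1\le Q,$$
*for random variables $Q$ and $Q^*$ satisfying $|Q-q(Y)|\le C_0\varepsilon^4$ and $|Q^*-q(Y^*)|\le C_0\varepsilon^4$, where $C_0$ is a constant.*

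The proof is in Appendix 1.

## 3. ASYMPTOTIC COVERAGE

**THEOREM 1.** *Under* (i)–(iii),
$$\mathrm{pr}(l\le z^2)=\Phi(z-\delta)+\Phi(z+\delta)-1+o(1).$$
*Thus the coverage of $I_\alpha$ tends to $\alpha$ if $nh^{2r+1}\to0$. The converse holds when $f^{(r)}(x)\ne0$.*

*Proof.* By Lemma 1, $Q$ and $Q^*$ tend to $z$ in probability. The variable $S_1-\delta$ is a sum of independent centred terms bounded by $2\varepsilon$, with total variance tending to one. Its distribution function therefore converges uniformly to $\Phi$, which gives the formula. Since $\Phi(z-\delta)+\Phi(z+\delta)$ is strictly decreasing in $|\delta|$, the coverage tends to $\alpha$ exactly when $\delta\to0$. ∎

## 4. COVERAGE ACCURACY

Two further conditions are needed for the second-order theory:

(iv) $nh^{2r+1}\to0$;

(S) at least one of the following holds:

- (a) $K$ is Lipschitz and nonconstant on some compact interval;
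- (b) for each $a>0$ there is a $c>0$ such that, for all small $h$ and all real $b_1,\ldots,b_5$ with $|b_1|\ge a$,
$$\Big|E\exp\Big\{i\sum_{j=1}^5b_j(hK_1)^j\Big\}\Big|\le1-ch.$$

Alternative (a) covers the Epanechnikov, biweight and triangular kernels, and every piecewise polynomial kernel that is not a step function. Alternative (b) is a form of the Cramér condition, going back to Hall (1991), that Chen invokes in his Appendix 2. His additional assumption $nh/\log n\to\infty$ is not required.

Define
$$\beta_1=\tfrac12\mu_2^{-2}\mu_4-\tfrac13\mu_2^{-3}\mu_3^2,\qquad \beta_0=\mu_2^{-1}(n\mu_1)^2+\beta_1,$$
so that $\beta_1/n=\tfrac12m_4-\tfrac13m_3^2$ and $\beta_0/n=\delta^2+\beta_1/n$.

**THEOREM 2.** *Under* (i)–(iv) *and* (S), *uniformly for $z$ in compact subsets of $(0,\infty)$,*
$$\mathrm{pr}(l\le z^2)=\Phi(z-\delta)+\Phi(z+\delta)-1-n^{-1}\beta_1z\phi(z)+O\{nh^{3r+1}+(nh)^{-2}\}.\tag{4}$$

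The proof is in Appendix 2. Since
$$\Phi(z-\delta)+\Phi(z+\delta)=2\Phi(z)-\delta^2z\phi(z)+\tfrac1{12}\delta^4(3z-z^3)\phi(z)+O(\delta^6),\tag{5}$$
it follows that
$$\mathrm{pr}\{f(x)\in I_\alpha\}=\alpha-n^{-1}\beta_0c_\alpha^{1/2}\phi(c_\alpha^{1/2})+O\{\delta^4+nh^{3r+1}+(nh)^{-2}\}.\tag{6}$$
This is Chen's expansion (8), apart from the term $\delta^4$. That term is $O\{(nh)^{-2}\}$ whenever $nh^{r+1}$ is bounded, which includes both bandwidth orders that he recommends. We show in § 6 that it cannot be omitted in general.

The Cauchy–Schwarz inequality gives $m_3^2\le m_4$, so $\beta_1/n\asymp m_4\asymp(nh)^{-1}$. If $f^{(r)}(x)\ne0$, the coverage error therefore has exact order $nh^{2r+1}+(nh)^{-1}$. Its smallest order is $n^{-r/(r+1)}$, attained when $h\asymp n^{-1/(r+1)}$.

## 5. BARTLETT CORRECTION

As in Chen's theoretical results, the correction factors are population quantities.

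**COROLLARY.** *Under* (i)–(iv) *and* (S),
$$\mathrm{pr}\{l\le c_\alpha(1+\beta_0/n)\}=\alpha+O\{(nh^{2r+1})^2+(nh)^{-2}\},$$
$$\mathrm{pr}\{l\le c_\alpha(1+\beta_1/n)\}=\alpha+O\{nh^{2r+1}+(nh)^{-2}\}.$$
*The first error is $O(n^{-2r/(r+1)})$ when $h\asymp n^{-1/(r+1)}$. The second is $O(n^{-4r/(2r+3)})$ when $h\asymp n^{-3/(2r+3)}$.*

*Proof.* Put $d_n=nh^{2r+1}+(nh)^{-1}$. Both $\delta^4$ and the remainder in (4) are $O(d_n^2)$. Let $\beta$ be $\beta_0$ or $\beta_1$, so that $\beta/n=O(d_n)$. Substituting $z^2=c_\alpha(1+\beta/n)$ in (4) and (5), and expanding about $c_\alpha^{1/2}$, gives
$$\mathrm{pr}(l\le z^2)=\alpha+n^{-1}(\beta-\beta_0)c_\alpha^{1/2}\phi(c_\alpha^{1/2})+O(d_n^2).$$
Both assertions follow, since $(\beta_1-\beta_0)/n=-\delta^2$. ∎

## 6. WHY THE TWO AMENDMENTS ARE NEEDED

Chen states his expansion under (i)–(iv) and $nh/\log n\to\infty$, without listing a condition such as (S) and without the term $\delta^4$.

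Consider first the remainder. With $\lambda=nh^{r+1}$, the printed remainder is of order
$$nh^{3r+1}+h^{2r}+(nh)^{-1}h^r+(nh)^{-2}=(nh)^{-2}(\lambda^3+\lambda^2+\lambda+1),$$
the same order as in (4). If $f^{(r)}(x)\ne0$, then $\delta^4\asymp(nh)^{-2}\lambda^4$. If also $\lambda\to\infty$ and $c_\alpha\ne3$, then (4) and (5) show that the printed remainder is too small.

Consider next condition (S). The lattice behaviour of the uniform kernel is known for the density estimator itself (Hall, 1991; Imai & Nishiyama, 2022, Remark 8), and it also invalidates (6). Let $K$ and $f$ both be the uniform density on $[-1,1]$, and take $x=0$, so that $\delta=0$. The number $N$ of observations in $[-h,h]$ is binomial with parameters $n$ and $h$, and
$$l=l(N,h)=2N\log\frac{N}{nh}+2(n-N)\log\frac{n-N}{n-nh}.$$
Take $k=\lfloor n^{2/3}\rfloor$, and choose $h<k/n$ with $l(k,h)=c_\alpha$. Then $nh\sim k$, and Stirling's formula gives $\mathrm{pr}(N=k)\sim(2\pi k)^{-1/2}e^{-c_\alpha/2}$.

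A sufficiently small decrease in $h$ removes $k$ from the accepted values of $N$, admits no new value, and changes the binomial probabilities as little as we please. We thus obtain two bandwidth sequences, both asymptotic to $n^{-1/3}$, whose coverages differ by at least $cn^{-1/3}$. Both satisfy all of Chen's listed conditions, yet his expansion would put both coverages within $O(n^{-2/3})$ of $\alpha$.

## APPENDIX 1

### *Proof of Lemma 1*

The sum $S_2-1$ has independent centred terms bounded by $\varepsilon^2$, with total variance at most $m_4\le\varepsilon^2$. Hence $E(S_2-1)^4\le\varepsilon^6+3\varepsilon^4$. Since $|S_j|\le\varepsilon^{j-2}S_2$ for $j\ge3$, Markov's inequality proves the first assertion.

Let $\Lambda(\theta)=\sum\log(1+\theta\xi_i)$, a concave function on the interval where every $1+\theta\xi_i$ is positive. We recall why $l=2\sup\Lambda$ (Owen, 1988). For feasible weights, the arithmetic-geometric mean inequality gives $\prod np_i(1+\theta\xi_i)\le1$. If the $\xi_i$ take both signs, then $\Lambda$ has a maximiser, at which the weights $p_i=\{n(1+\theta\xi_i)\}^{-1}$ are feasible and give equality. Otherwise $l$ and $\sup\Lambda$ are both infinite, or both zero if every $\xi_i$ vanishes.

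For positive $\theta$ in the domain of $\Lambda$, put
$$\gamma(\theta)=S_1+\{\tfrac12z^2-\Lambda(\theta)\}/\theta,\qquad Q=\inf_{\theta>0}\gamma(\theta).$$
Then $\Lambda(\theta)\le z^2/2$ for all such $\theta$ if and only if $S_1\le Q$.

Suppose that $Y\in\mathcal N$. Since $S_6\le2\varepsilon^4$, Taylor's formula for the logarithm gives $|\gamma(\theta)-g(\theta,Y)|\le C_0\varepsilon^4$ on $[z/2,2z]$. In particular $\gamma(z/2)$ and $\gamma(2z)$ exceed $\gamma(z)$. The set
$$\{\theta>0:\gamma(\theta)\le\gamma(z)\}=\{\theta>0:\Lambda(\theta)+\theta\gamma(z)-\theta S_1\ge\tfrac12z^2\}$$
is an interval by concavity. It contains $z$ but neither $z/2$ nor $2z$. Thus $Q$ is the minimum of $\gamma$ over $[z/2,2z]$, and $|Q-q(Y)|\le C_0\varepsilon^4$.

Replacing every $\xi_i$ by $-\xi_i$ deals with negative $\theta$. It changes $(S_1,Y)$ to $(-S_1,Y^*)$, and so gives the condition $-S_1\le Q^*$. ∎

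## APPENDIX 2

### *Proof of Theorem 2*

**The characteristic function.** Write $\omega=(\omega_1,\ldots,\omega_5)=(t,v)$, where $t=\omega_1$, and put
$$|v|=\sum_{j=2}^5|\omega_j|,\qquad\rho=1+|t|+|v|,\qquad\psi(\omega)=E\exp(itS_1+iv\cdot Y).$$
Define polynomials $B_j$ in $\zeta=(\zeta_1,\ldots,\zeta_5)$ by
$$\exp(\zeta_1s+\cdots+\zeta_5s^5)=1+\sum_{j\ge1}B_j(\zeta)s^j.$$
Thus $B_1=\zeta_1$ and $B_2=\zeta_2+\zeta_1^2/2$. Set
$$A=\delta B_1+B_2,\qquad V=m_3B_3+m_4B_4+m_5B_5,$$
$$U=V-(A+V)^2/(2n),\qquad P=1+U+\tfrac12U^2+\tfrac16U^3,$$
and let $\psi_0(\omega)=e^{A(i\omega)}P(i\omega)$. The polynomial $P$ has degree at most 30, and the coefficients of $P-1$ are $O(\varepsilon)$. The factor $e^{A(i\omega)}$ has modulus $e^{-t^2/2}$ and is the characteristic function of $(Z+\delta,y^\circ)$, where $Z$ is standard normal.

**LEMMA 2.** *Under the conditions of Theorem 2,*
$$|\psi-\psi_0|\le C\varepsilon^4\rho^{12}e^{-t^2/2}\qquad\text{if }\varepsilon\rho^3\le1,\tag{A1}$$
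$$|\psi|\le\exp\{-c\min(t^2,\varepsilon^{-2})\}\qquad\text{if }|v|\le\varepsilon^{-1/2}|t|.\tag{A2}$$

*Proof.* Let $p(s)=\sum\omega_js^j$ and $\psi_1=E\exp\{ip(\xi_1)\}$. Then $\psi=\psi_1^n$ and $\psi_1=1+W/n$, where $W=\sum_{j\ge1}m_jB_j(i\omega)$.

For (A1), evaluate all polynomials at $i\omega$. Cauchy's estimate on $|s|=1/\rho$ gives $|B_j|\le3\rho^j$. Since $\varepsilon\rho\le\varepsilon^{2/3}$, it follows from (2) that
$$A=O(\rho^2),\qquad V=O(\varepsilon\rho^3),\qquad U=O(\varepsilon\rho^3),\qquad W=A+V+O(\varepsilon^4\rho^6).$$
Therefore
$$n\log(1+W/n)=W-W^2/(2n)+O(\varepsilon^4\rho^6)=A+U+O(\varepsilon^4\rho^6).$$
Exponentiating, and using $e^U=P+O(|U|^4)$, proves (A1).

For (A2), we may take $t\ne0$. On $[-\varepsilon,\varepsilon]$ we have $|p'-t|\le5\varepsilon|v|$, and hence
$$\tfrac12\le p'/t\le\tfrac32.\tag{A3}$$
Since $nh\asymp\varepsilon^{-2}$, it suffices to prove that $1-|\psi_1|\ge ch\min(\varepsilon^2t^2,1)$.

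Suppose that (S)(a) holds on the interval $J$. Let $\eta(u)$ be the value of $p(\xi_1)-\arg\psi_1$ when $X_1=x-hu$. By (A3), $\eta$ has Lipschitz constant at most $C\varepsilon|t|$ on $J$, and $\eta(J)$ is an interval of length at least $c\varepsilon|t|$. As $f$ is bounded away from zero near $x$,
$$1-|\psi_1|=E[1-\cos\{p(\xi_1)-\arg\psi_1\}]\ge ch\int_J\{1-\cos\eta(u)\}\,du\ge\frac{ch}{\varepsilon|t|}\int_{\eta(J)}(1-\cos s)\,ds.$$
The integral of $1-\cos s$ over an interval of length $d$ is at least $d-2|\sin(d/2)|\ge c\min(d^3,d)$. This gives the required bound.

Suppose instead that (S)(b) holds. If $\varepsilon|t|\le1$, then (A3) gives $|p(\xi_1)-p(\xi_2)|\le3$, and so
$$1-|\psi_1|^2=E[1-\cos\{p(\xi_1)-p(\xi_2)\}]\ge ct^2\,\mathrm{var}(\xi_1)\ge ch\varepsilon^2t^2.$$
If $\varepsilon|t|>1$, regard $p(\xi_1)$ as a polynomial in $hK_1$. By (A3), its linear coefficient has modulus at least $c\varepsilon|t|\ge c$, so (S)(b) applies. ∎

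**Fourier inversion.** For real $y_1$ and $y\in\mathcal N$, put
$$H(y_1,y)=\Phi\{q(y)-y_1\},\qquad G(y_1,y)=H(y_1,y)+H(-y_1,y^*)-1.$$
Write $D_j=\partial/\partial y_j$ and $D=(D_1,\ldots,D_5)$.

**LEMMA 3.** *Under the conditions of Theorem 2,* $\mathrm{pr}(l\le z^2)=P(D)G(\delta,y^\circ)+O(\varepsilon^4)$.

*Proof.* Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $\mathcal N$ and equal to one near $y^\circ$. Let $R$ be a random variable with a fixed smooth density supported in $[-1,1]$. For $a=\pm(C_0+1)\varepsilon^4$, define the smooth, compactly supported function
$$F(y_1,y)=\chi(y)\,\mathrm{pr}\{-q(y^*)-a\le y_1+\varepsilon^4R\le q(y)+a\}.$$
By Lemma 1, the two values of $EF(S_1,Y)$ enclose $\mathrm{pr}(l\le z^2)$, up to $O(\varepsilon^4)$. It is therefore enough to prove the expansion for each of them.

The Fourier transform of $F$ is
$$\hat F(t,v)=E(e^{it\varepsilon^4R})\int e^{-iv\cdot y}\Big\{\chi(y)\int_{-q(y^*)-a}^{q(y)+a}e^{-its}\,ds\Big\}\,dy.$$
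The expression in braces is bounded, and its $y$-derivatives of order $k$ are $O\{(1+|t|)^k\}$. When $|v|>1+|t|$, integrate by parts $k$ times in the coordinate corresponding to the largest component of $v$. Since the characteristic function of $R$ decays faster than any power, we obtain, for every $k$ and all $\omega$,
$$|\hat F(\omega)|\le C_k\tau^k(1+\varepsilon^4|t|)^{-6},\qquad\tau=(1+|t|)/\rho\le1.\tag{A4}$$

Fourier inversion gives $EF(S_1,Y)=(2\pi)^{-5}\int\hat F\psi$. Likewise, $(2\pi)^{-5}\int\hat F\psi_0$ is the result of applying $P(D)$ to $EF(y_1+Z,y)$ and evaluating at $(\delta,y^\circ)$. For $y$ near $y^\circ$,
$$EF(y_1+Z,y)=E\{H(y_1+\varepsilon^4R-a,y)+H(-y_1-\varepsilon^4R-a,y^*)\}-1.$$
This function and each of its derivatives differ from those of $G$ by $O(\varepsilon^4)$. It remains to show that $\int|\hat F||\psi-\psi_0|=O(\varepsilon^4)$.

Let $\Omega=\{\omega:\varepsilon\rho^3>1\}$. On $\Omega$ we have $|\psi_0|\le C\rho^{30}e^{-t^2/2}\le C\varepsilon^4\rho^{42}e^{-t^2/2}$. Together with (A1), this shows that everywhere
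$$|\psi-\psi_0|\le C\varepsilon^4\rho^{42}e^{-t^2/2}+|\psi|1_\Omega.$$
The first term contributes $O(\varepsilon^4)$, by (A4) with $k=47$.

At a point of $\Omega$, either $\tau\le\varepsilon^{1/6}$, or $1+|t|>\varepsilon^{1/6}\rho>\varepsilon^{-1/6}$. In the second case $|v|\le2\varepsilon^{-1/6}|t|$, so (A2) gives $|\psi|\le\exp(-c\varepsilon^{-1/3})$. In both cases $\tau^{144}|\psi|\le C\varepsilon^{24}$. Taking $k=149$ in (A4), and using $\int\tau^5\,dv=C(1+|t|)^4$, we find
$$\int_\Omega|\hat F\psi|\le C\varepsilon^{24}\int(1+|t|)^4(1+\varepsilon^4|t|)^{-6}\,dt=O(\varepsilon^4).\qquad∎$$

**Symmetry.** From now on, all polynomials are evaluated at $D$. Give $D_j$ weight $j$, so that $B_j$ is homogeneous of weight $j$. By the definition of $G$, an operator $M$ of weight $d$ satisfies
$$MG(0,y^\circ)=\{1+(-1)^d\}MH(0,y^\circ).\tag{A5}$$
The coefficients of $P-1$ are $O(\varepsilon)$, so Taylor's formula in $y_1$ gives
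$$(P-1)G(\delta,y^\circ)=(P-1)(1+\delta B_1+\tfrac12\delta^2B_1^2)G(0,y^\circ)+O(\varepsilon|\delta|^3).$$
Each term of the operator on the right is a numerical multiple of a product of factors from the list
$$\delta B_1,\quad B_2,\quad m_3B_3,\quad m_4B_4,\quad m_5B_5,\quad n^{-1},$$
and contains at least one of the last four. Assign these factors the orders $1,0,1,2,3,2$, respectively.

The total order of a term has the same parity as its weight, so terms of odd order vanish by (A5). By (2), terms of order four or more are $O\{\varepsilon(\varepsilon+|\delta|)^3\}$. Only four terms of order two remain. With the notation
$$\langle M\rangle=MH(0,y^\circ)/\{z\phi(z)\},$$
Lemma 3 becomes
$$\mathrm{pr}(l\le z^2)=G(\delta,y^\circ)+2z\phi(z)\Big\langle\delta m_3B_1B_3+\tfrac12m_3^2B_3^2+m_4B_4-\frac{B_2^2}{2n}\Big\rangle+O(\varepsilon^4+\varepsilon|\delta|^3).\tag{A6}$$

**Scale invariance.** Replacing $\theta$ by $\theta/b$ in (3) shows that $q(b^2y_2,\ldots,b^5y_5)=bq(y)$ for $b$ near one. Differentiating at $b=1$ gives $\sum_{j\ge2}jy_jD_jq=q$, and hence
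$$\sum_{j=1}^5jy_jD_jH=(q-y_1)\phi(q-y_1)=-D_1^2H.$$
Apply an operator $M$ of weight $d$ and evaluate at $(0,y^\circ)$. The left side becomes $(2D_2+d)MH$. Since $B_2=D_2+D_1^2/2$,
$$\langle B_2M\rangle=-\tfrac12d\langle M\rangle.\tag{A7}$$
In particular, $\langle B_2\rangle=\langle B_2^2\rangle=0$.

**The coefficients.** If $\theta(y)$ is the minimiser in (3), then $D_3q=-\theta^2/3$ and $D_4q=\theta^3/4$. At $y^\circ$ we have $\theta=z$, and differentiating $\partial g/\partial\theta=0$ gives $D_3\theta=2z^2/3$. Thus, at $y^\circ$,
$$q=z,\qquad D_3q=-\tfrac13z^2,\qquad D_4q=\tfrac14z^3,\qquad D_3^2q=-\tfrac49z^3.$$
The chain rule applied to $H=\Phi(q-y_1)$ now gives
$$\langle D_1^2\rangle=-1,\qquad\langle D_1^4\rangle=3-z^2,\qquad\langle D_1^6\rangle=-15+10z^2-z^4,\qquad\langle D_4\rangle=\tfrac14z^2,$$
$$\langle D_1D_3\rangle=-\tfrac13z^2,\qquad\langle D_1^3D_3\rangle=\tfrac13z^2(3-z^2),\qquad\langle D_3^2\rangle=-\tfrac19(z^4+4z^2).$$
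Put $\Delta=D_3-D_1^3/3$ and $\Gamma=D_4+D_1^4/4$. The powers of $z$ cancel in
$$\langle D_1\Delta\rangle=-1,\qquad\langle\Delta^2\rangle=-\tfrac53,\qquad\langle\Gamma\rangle=\tfrac34.$$
The definition of the $B_j$ gives
$$B_3=D_3+D_1D_2+\tfrac16D_1^3=B_2D_1+\Delta,$$
$$B_4=D_4+D_1D_3+\tfrac12D_2^2+\tfrac12D_1^2D_2+\tfrac1{24}D_1^4=\tfrac12B_2^2+D_1\Delta+\Gamma.$$
Removing each factor $B_2$ by (A7), we obtain
$$\langle B_1B_3\rangle=-\langle D_1^2\rangle+\langle D_1\Delta\rangle=0,$$
$$\langle B_3^2\rangle=2\langle D_1^2\rangle-4\langle D_1\Delta\rangle+\langle\Delta^2\rangle=\tfrac13,$$
$$\langle B_4\rangle=\langle D_1\Delta\rangle+\langle\Gamma\rangle=-\tfrac14.$$

The middle term of (A6) is therefore $-(\tfrac12m_4-\tfrac13m_3^2)z\phi(z)=-n^{-1}\beta_1z\phi(z)$. The first term is $\Phi(z-\delta)+\Phi(z+\delta)-1$. By (1), the remainder is $O\{(nh)^{-2}+nh^{3r+1}\}$. This proves (4). ∎
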